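\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{geometry}
\usepackage{hyperref}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Sharp Growth of the Control Field\\ in Controlled Swarm Gradient Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\small
Controlled swarm gradient dynamics add to a diffusion the minimal-norm velocity field of an annealing curve. Their well-posedness was obtained in~\cite{Aubert} under the assumption that this field grows at most linearly in space. We determine its worst-case growth, at fixed temperature, for potentials $U$ whose gradient has linear growth and satisfies $x\cdot\nabla U\ge\alpha|x|^2$ outside a ball. The field is always $O(|x|^3)$. If $U$ has a bounded Hessian and $\nabla^2U\ge-\kappa I$ outside a ball, the bound improves to
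\[
|x|\quad(\kappa<\alpha),\qquad |x|\sqrt{\ln|x|}\quad(\kappa=\alpha),\qquad |x|^{2\kappa/(\kappa+\alpha)}\quad(\kappa>\alpha).
\]
In every dimension $d\ge2$, each of these four rates is attained, along a sequence of points, by a smooth potential with a single critical point. The linear growth assumption can therefore fail, even when $\nabla U$ is Lipschitz.

We then show that the assumption is not needed in continuous time: started on the curve, the controlled equation has a unique strong solution on bounded time intervals, with the prescribed marginals. For the first Euler--Maruyama step, however, linear growth is equivalent to the preservation of Gaussian tails. All results also hold for controlled simulated annealing.
\end{abstract}

\section*{Introduction}

Annealing methods minimize a function $U:\R^d\to\R$ by following a curve of probability densities $\rho_t=\rho_{\beta(t)}$ that concentrate as the inverse temperature $\beta(t)$ increases. An uncontrolled diffusion stays near this curve only if the cooling is slow. Molin, Ringh, Schauer and Sharma~\cite{MRSS} removed this restriction for the Gibbs curve by adding a drift $v_t$, namely the solution of
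\begin{equation}\label{eq:ce}
\partial_t\rho_t+\nabla\cdot(\rho_tv_t)=0
\end{equation}
with minimal $L^2(\rho_t)$ norm. Aubert~\cite{Aubert} extended the construction to the swarm gradient dynamics of~\cite{BMV,HM}, whose noise depends on the local density. Both controlled processes have the form
\begin{equation}\label{eq:sde}
\mathrm dX_t=\big(v_t-\nabla U\big)(X_t)\dd t+\sigma(t,X_t)\dd B_t,\qquad
\sigma^2=\frac{2}{\beta(t)}\big(1+\eta\rho_t^{m-1}\big),\qquad X_0\sim\rho_0,
\end{equation}
where $m>1$, with $\eta=1$ for the swarm and $\eta=0$ for simulated annealing.

Theorem~4.1 of~\cite{Aubert} constructs $v_t$ for every nonnegative $U\in C^1(\R^d)$ such that, for some $K,\alpha>0$,
\begin{equation}\label{eq:H}\tag{H$_\alpha$}
|\nabla U(x)|\le K(1+|x|)\ \text{ on }\R^d,\qquad x\cdot\nabla U(x)\ge\alpha|x|^2\ \text{ outside a ball}.
\end{equation}
The other hypotheses on $U$ in that theorem follow from these. The construction gives only an $L^2$ bound. To solve~\eqref{eq:sde}, Proposition~5.1 of~\cite{Aubert}, following~\cite{MRSS}, assumes in addition that
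\begin{equation}\label{eq:LG}\tag{LG}
|v_t(x)|\le C(1+|x|)\qquad\text{on }[0,T]\times\R^d.
\end{equation}

\paragraph{Objective of the present work.}
The field $v_t$ is determined by $U$ and the schedule, so one would like to deduce \eqref{eq:LG} from~\eqref{eq:H}. We show that this is impossible, and we find the best bounds that can be deduced. For $d\ge2$ and $\beta'(t)\ne0$, the worst-case growth of $|v_t(x)|$ is as follows (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The lower bounds on the Hessian are required only outside a ball.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
Assumption added to~\eqref{eq:H} & Worst-case growth\\
\hline
bounded Hessian, $\nabla^2U\ge-\kappa I$, $0\le\kappa<\alpha$ & $|x|$\\
bounded Hessian, $\nabla^2U\ge-\kappa I$, $\kappa=\alpha$ & $|x|\sqrt{\ln|x|}$\\
bounded Hessian, $\nabla^2U\ge-\kappa I$, $\kappa>\alpha$ & $|x|^{2\kappa/(\kappa+\alpha)}$\\
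$\nabla^2U\ge-\Lambda|x|^{2s}I$ for some $\Lambda$, with $0<s\le1$ & $|x|^{2+s}$\\
none & $|x|^3$\\
\hline
\end{tabular}
\end{center}
Each rate is an upper bound for every potential in the class. It is attained along a sequence $|x_n|\to\infty$ by one smooth potential, which works for all $\beta$, $m$ and $\eta$. In particular, \eqref{eq:LG} holds throughout a bounded-Hessian class if and only if $\kappa<\alpha$.

\paragraph{Consequences for the controlled process.}
Since \eqref{eq:LG} can fail, we also ask what depends on it. Under \eqref{eq:H} alone, equation~\eqref{eq:sde} has a unique strong solution on $[0,T]$, and its marginals are $\rho_t$ (Theorem~\ref{thm:wp}). Equation~\eqref{eq:ce} always has some solution with linear growth, so the faster rates come from minimizing the norm (Proposition~\ref{prop:nonminimal}). Finally, if $v_0$ does not have linear growth, one Euler--Maruyama step of any size destroys the Gaussian tails of the law (Proposition~\ref{prop:euler}).

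\paragraph{Related Work}
As observed in~\cite[Remark~3.7]{MRSS}, the minimal field is the gradient of the solution of a Poisson equation for a Langevin generator. Polynomial bounds for such equations go back to Pardoux and Veretennikov~\cite{PV}. Our cubic upper bound is a routine estimate of this kind. What is new about it is that it cannot be lowered.

Two more precise estimates are closest to ours. Erdogdu, Mackey and Shamir~\cite{EMS}, building on~\cite{Eberle,GDVM}, show that the gradient of the solution inherits the polynomial growth of the gradient of the source when the diffusion contracts in $W_1$. For smooth Gibbs potentials this gives linear growth under the two-point condition $(x-y)\cdot(\nabla U(x)-\nabla U(y))\ge c|x-y|^2$ for distant $x,y$. That condition is stronger than the one-point condition in~\eqref{eq:H}. Under the one-point condition and a global lower bound on the Hessian, the gradient estimate of Eberle, Guillin and Zimmer~\cite[Corollary~2.4]{EGZ}, with a quadratic Lyapunov function, gives $O(|x|^2)$. For bounded Hessians, Theorem~\ref{thm:upper} lowers this exponent for every $\kappa$, and Theorem~\ref{thm:lower} shows that the new rates are optimal. We know of no earlier occurrence of the exponent $2\kappa/(\kappa+\alpha)$, of the critical factor $\sqrt{\ln|x|}$, or of a counterexample to~\eqref{eq:LG}.

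Annealing velocities are also known to be large when mass has to move between separated modes~\cite{MF,CL}. The mechanism studied here is different, since our potentials have only one critical point.

Several of our tools are classical. The upper bounds use Bernstein's method, the non-minimal field is given by Bogovskii's formula~\cite{Bog}, and the use of the superposition principle follows~\cite{Aubert}. Proposition~\ref{prop:euler} is a rare-event argument in the spirit of~\cite{HJK}.

\paragraph{Organization of the paper}
Section~\ref{sec:background} states the results that we quote. Section~\ref{sec:poisson} reduces the problem to a Poisson equation. The upper bounds are proved in Section~\ref{sec:upper}, and the matching examples are built in Section~\ref{sec:lower}. Sections~\ref{sec:wp} and~\ref{sec:euler} treat the controlled process and its discretization.

\section{Mathematical Background}\label{sec:background}

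\paragraph{Notation}
Throughout, $r=|x|$. The letters $c,C$ denote positive constants that may change from line to line, and $p\asymp q$ means $cq\le p\le Cq$. For a positive continuous density $\rho$, the space $H^1(\rho)$ consists of the functions that lie in $L^2(\rho)$ together with their weak gradient.

\paragraph{Interior elliptic estimates}
We use the following facts from~\cite[Chapters~8 and~9]{GT}. Let $u\in H^1_{\rm loc}$ solve $\Delta u+b\cdot\nabla u=g$, with $b$ and $g$ locally bounded. Then $u\in W^{2,p}_{\rm loc}$ for all $p<\infty$, and $u\in W^{3,p}_{\rm loc}$ where $b$ and $g$ are $C^1$. If $\ell|b|\le\Lambda$ on the ball $D=B(x,\ell)$, then
\begin{equation}\label{eq:interior}
|u(x)|+\ell|\nabla u(x)|+\ell^{3/2}[\nabla u]_{1/2,B(x,\ell/2)}\le C_{d,\Lambda}\Big(\ell^{-d/2}\|u\|_{L^2(D)}+\ell^2\sup_D|g|\Big),
\end{equation}
where $[\,\cdot\,]_{1/2}$ is the H\"older seminorm of order $1/2$.

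\paragraph{Stochastic differential equations}
Consider $\mathrm dX=b(t,X)\dd t+\sigma(t,X)\dd B$ on $[0,T]$, with Borel coefficients and scalar $\sigma$.

\begin{theorem}[Superposition principle, \cite{Trevisan}]\label{thm:superposition}
Let $(\rho_t)$ be a weakly continuous curve of probability measures that solves $\partial_t\rho=\frac12\Delta(\sigma^2\rho)-\nabla\cdot(b\rho)$ in distributions, with $\int_0^T\!\int(|b|+\sigma^2)\dd\rho_t\dd t<\infty$. Then the equation has a weak solution with marginals $\rho_t$.
\end{theorem}

\begin{theorem}[\cite{Ver}; see \cite{Zhang} for the local form]\label{thm:pathwise}
Suppose that $b$ is locally bounded, and that $\sigma$ is continuous, uniformly Lipschitz in $x$, and bounded between two positive constants. Then pathwise uniqueness holds.
\end{theorem}

\section{From the Annealing Curve to a Poisson Equation}\label{sec:poisson}

Fix $m>1$, $\eta\in\{0,1\}$ and a nonnegative $U\in C^1(\R^d)$ satisfying~\eqref{eq:H}. For $\beta>0$, define $\rho=\rho_\beta$ by
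\begin{equation}\label{eq:rho}
\ln\rho+\frac{\eta m}{m-1}\rho^{m-1}=\lambda(\beta)-\beta U,
\end{equation}
where $\lambda(\beta)$ is chosen so that $\int\rho=1$. For $\eta=0$ this is the Gibbs density. For $\eta=1$ it is the swarm density, written with the Lambert function in~\cite{HM,Aubert}. The function $\lambda$ is $C^1$ by the implicit function theorem; see~\cite[Lemma~4.2]{Aubert}. Set
\[
a=\frac1{1+\eta m\rho^{m-1}},\qquad V=-\frac1\beta\ln\rho,\qquad f=-\partial_\beta\ln\rho=a\,\big(U-\lambda'(\beta)\big),
\]
and
\[
L=\frac1\beta\Delta-\nabla V\cdot\nabla=\frac1{\beta\rho}\nabla\cdot(\rho\nabla\,\cdot\,).
\]
In this section and the next, all constants are uniform for $\beta$ in a compact subset of $(0,\infty)$.

\begin{lemma}\label{lem:basic}
We have $ce^{-Cr^2}\le\rho\le Ce^{-cr^2}$, $\int f\rho=0$, and
\[
|\nabla V|\le C(1+r),\qquad x\cdot\nabla V\ge\alpha r^2-C,\qquad |f-U|+|\nabla f-\nabla V|\le C.
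\]
Moreover $\nabla V=a\nabla U$ and $0\le1-a\le Ce^{-cr^2}$. Where $U$ is $C^2$, the matrix $\nabla^2V-a\nabla^2U$ is bounded and nonnegative.
\end{lemma}

\begin{proof}
By~\eqref{eq:H}, $\alpha r^2/2-C\le U\le C(1+r^2)$. Equation~\eqref{eq:rho} gives $\rho\le e^{\lambda-\beta U}$. Hence $\rho$ is bounded, and \eqref{eq:rho} then gives $\rho\ge ce^{-\beta U}$. Differentiating $\int\rho=1$ in $\beta$ gives $\int f\rho=0$. Differentiating in $x$,
\[
\nabla V=a\nabla U,\qquad\nabla a=\beta\eta m(m-1)a^3\rho^{m-1}\nabla U.
\]
Thus $1-a$ and $\nabla a$ are $O(e^{-cr^2})$. The remaining claims follow from $\nabla f=\nabla V+(U-\lambda')\nabla a$ and $\nabla^2V=a\nabla^2U+\nabla a\otimes\nabla U$.
\end{proof}

The density $\rho$ satisfies a Poincar\'e inequality with a constant that is locally bounded in $\beta$; see \cite[Lemma~4.3]{Aubert} and \cite[Lemma~3.5]{MRSS}. (The restriction $\beta\ge1$ in~\cite{Aubert} is removed by rescaling $U$.) Hence, for each $g\in L^2(\rho)$ with mean zero, there is a unique $u=L^{-1}g\in H^1(\rho)$ with mean zero and $Lu=g$. It satisfies $\|u\|_{L^2(\rho)}\le C\|g\|_{L^2(\rho)}$.

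Let $\beta:[0,T]\to(0,\infty)$ be a $C^1$ schedule. Since $\partial_t\rho_t=-\beta'(t)f\rho_t$, the minimal field constructed in~\cite{Aubert,MRSS} is
\begin{equation}\label{eq:v}
v_t=\frac{\beta'(t)}{\beta(t)}\nabla h_{\beta(t)},\qquad\text{where }h=h_\beta:=L^{-1}f.
\end{equation}
It therefore suffices to study $\nabla h$ at fixed $\beta$.

We record two consequences of~\eqref{eq:interior}. Taking $\ell=1$, for $u=L^{-1}g$ and any fixed $R_0$,
\begin{equation}\label{eq:E1}
\sup_{r\le R_0}(|u|+|\nabla u|)\le C\Big(\|g\|_{L^2(\rho)}+\sup_{r\le R_0+1}|g|\Big).
\end{equation}
Taking $\ell=1/(1+r)$, if $|u|+|Lu|\le(1+r)^j$ on $\R^d$, then
\begin{equation}\label{eq:E2}
|\nabla u(x)|\le C(1+r)^{j+1},\qquad[\nabla u]_{1/2,B(x,\ell/2)}\le C(1+r)^{j+3/2}.
\end{equation}
Finally, where $U$ is $C^2$ and $g=Lu$ is $C^1$, differentiating the equation gives Bochner's identity
\begin{equation}\label{eq:bochner}
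\tfrac12L|\nabla u|^2=\beta^{-1}|\nabla^2u|^2+\nabla u\cdot\nabla^2V\,\nabla u+\nabla u\cdot\nabla g.
\end{equation}

\section{Upper Bounds on the Velocity Field}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $d\ge1$ and let $U\in C^1(\R^d)$ be nonnegative and satisfy~\eqref{eq:H}. Then
\[
|\nabla h_\beta(x)|\le C\,\Psi(2+|x|)\qquad\text{for all }x\in\R^d,
\]
with $C$ locally bounded in $\beta\in(0,\infty)$, in each of the following cases.
\begin{enumerate}[label=\textup{(\roman*)}]
\item With no further assumption, $\Psi(r)=r^3$.
\item If, outside a ball, $U$ is $C^2$ and $\nabla^2U\ge-\Lambda|x|^{2s}I$ for some $\Lambda>0$ and $0<s\le1$, then $\Psi(r)=r^{2+s}$.
\item If $U\in C^2(\R^d)$ has a bounded Hessian and $\nabla^2U\ge-\kappa I$ outside a ball, with $\kappa\ge0$, then
\[
\Psi(r)=\begin{cases}r,&\kappa<\alpha,\\ r\sqrt{\ln r},&\kappa=\alpha,\\ r^{2\kappa/(\kappa+\alpha)},&\kappa>\alpha.\end{cases}
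\]
\end{enumerate}
\end{theorem}

The proof needs two lemmas. The first is a maximum principle far from the origin, which allows a zero-order term of the unfavourable sign.

\begin{lemma}\label{lem:comparison}
Let $k\ge0$ and let $R_0$ be large enough, depending on $k$. Let $u$ be continuous and $H^1_{\rm loc}$ in a neighbourhood of $\{r\ge R_0\}$, with $\int_{r>R_0}u^2\rho<\infty$. If $(L+k)u\ge0$ weakly on $\{r>R_0\}$ and $u\le0$ on $\{r=R_0\}$, then $u\le0$ on $\{r\ge R_0\}$.
\end{lemma}

\begin{proof}
For compactly supported $w\in H^1$, the identity $\int\nabla\cdot(xw^2\rho)=0$ and Lemma~\ref{lem:basic} give
\[
\int(\alpha\beta r^2-C)w^2\rho\le2\int w\,x\cdot\nabla w\,\rho\le\frac{\alpha\beta}2\int r^2w^2\rho+\frac2{\alpha\beta}\int|\nabla w|^2\rho.
\]
For $R_0$ large, it follows that $(k+1)\int w^2\rho\le\beta^{-1}\int|\nabla w|^2\rho$ whenever $w$ vanishes on $\{r\le R_0\}$.

Extend $u_+$ by zero to that ball, and let $\zeta\in C_c^\infty$. Testing the inequality against $\zeta^2u_+$ gives
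\[
\beta^{-1}\int|\nabla(\zeta u_+)|^2\rho\le k\int\zeta^2u_+^2\rho+\beta^{-1}\int|\nabla\zeta|^2u_+^2\rho.
\]
Hence $\int\zeta^2u_+^2\rho\le\beta^{-1}\int|\nabla\zeta|^2u_+^2\rho$. Let $\zeta\uparrow1$ with $\|\nabla\zeta\|_\infty\to0$.
\end{proof}

The second lemma gives bounds that are uniform in the size of the support of the source.

\begin{lemma}\label{lem:bernstein}
Let $j\in\{1,2\}$ and $R\in[1,\infty]$. Let $g\in C^1$ have mean zero and satisfy $|g|+|\nabla g|\le(1+r)^j\one_{r\le R}$. Then $u=L^{-1}g$ satisfies
\[
|u|\le C\min(1+r,R)^j.
\]
If, outside a ball, $U$ is $C^2$ and $\nabla^2U\ge-\Lambda r^{2s}I$ with $\Lambda\ge0$ and $0\le s\le1$, then also
\[
|\nabla u|\le C(1+r)^s\min(1+r,R)^j.
\]
The constants do not depend on $g$ or $R$.
\end{lemma}

\begin{proof}
Put $\Phi_i=\min(r,R)^i$ for $i\in\{1,2,4\}$. We have $Lr^i\le-i\alpha r^i+Cr^{i-2}$, and the corner of $\Phi_i$ at $r=R$ contributes a nonpositive measure to $L\Phi_i$. So, for a large $R_0$ independent of $R$,
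\[
L\Phi_i\le-\tfrac\alpha2\,r^i\one_{r<R}\qquad\text{weakly on }\{r>R_0\}.
\]
By~\eqref{eq:E1}, $|u|+|\nabla u|\le C$ on $\{r\le R_0\}$. Lemma~\ref{lem:comparison}, applied to $\pm u-C\Phi_j$, gives the first bound. By~\eqref{eq:E2}, $\nabla u$ then has polynomial growth.

For the second bound, note that $|Lr^{-2s}|+|\nabla r^{-2s}|\le Cr^{-2s}$ and $\nabla^2V\ge-\Lambda r^{2s}I$ for large $r$. By~\eqref{eq:bochner},
\begin{align*}
L\big(r^{-2s}|\nabla u|^2\big)&\ge r^{-2s}\Big(\tfrac2\beta|\nabla^2u|^2-C|\nabla u||\nabla^2u|-Cr^{2s}|\nabla u|^2-|\nabla g|^2\Big)\\
&\ge-C_1|\nabla u|^2-|\nabla g|^2.
\end{align*}
Since $Lu^2=\frac2\beta|\nabla u|^2+2ug$, the function $Q=r^{-2s}|\nabla u|^2+\frac12\beta C_1u^2$ satisfies $LQ\ge-Cr^{2j}\one_{r\le R}$ for large $r$. Apply Lemma~\ref{lem:comparison} to $Q-C\Phi_{2j}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemma~\ref{lem:bernstein}, with $j=2$ and $R=\infty$, gives (ii) and the bound
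\begin{equation}\label{eq:hquad}
|h|\le C(1+r)^2.
\end{equation}
Part (i) follows from \eqref{eq:hquad} and~\eqref{eq:E2}.

Now assume (iii). Lemma~\ref{lem:bernstein} with $s=0$ gives $|\nabla h|\le C(1+r)^2$. By Lemma~\ref{lem:basic}, $\nabla^2V$ is bounded, and $\nabla^2V\ge-\kappa I$ for large $r$. All differential inequalities below are on $\{r>R_0\}$, with $R_0$ large and fixed.

\medskip\noindent\emph{Case $\kappa<\alpha$.}
By \eqref{eq:bochner} and $2|\nabla h||\nabla f|\le(\alpha-\kappa)|\nabla h|^2+Cr^2$,
\[
(L+\alpha+\kappa)|\nabla h|^2\ge-Cr^2.
\]
On the other hand, $(L+\alpha+\kappa)r^2\le C-(\alpha-\kappa)r^2$. Lemma~\ref{lem:comparison} gives $|\nabla h|^2\le Cr^2$.

\medskip\noindent\emph{Case $\kappa=\alpha$.}
We correct $h$ so that the source term in \eqref{eq:bochner} can be absorbed into a square.

We first construct $\psi$ such that $L\psi-\Delta V$ is constant and $|\nabla\psi|\le C(1+r)$. By Lax--Milgram, there is $w\in H^1(\rho)$ with $w-Lw=\Delta V$. Testing against $(\pm w-\|\Delta V\|_\infty)_+$ shows that $|w|\le\|\Delta V\|_\infty$. Then \eqref{eq:E2} gives $|\nabla w|\le C(1+r)$. Let $\bar w=\int w\rho$ and
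\[
\psi=L^{-1}(w-\bar w)-w.
\]
We have $L\psi=\Delta V-\bar w$, and Lemma~\ref{lem:bernstein} with $j=1$, $s=0$ gives the bound on $\nabla\psi$.

Set $u=h-(V-\psi/\beta)/(2\alpha)$, so that $|\nabla u-\nabla h|\le C(1+r)$. Since $LV=\beta^{-1}\Delta V-|\nabla V|^2$,
\[
g:=Lu=f+\frac{|\nabla V|^2}{2\alpha}+\text{constant}.
\]
In particular $g$ is $C^1$. The matrix $M=\nabla^2V+\alpha I$ is bounded and nonnegative on $\{r>R_0\}$, and $\nabla g=\alpha^{-1}M\nabla V+O(1)$ by Lemma~\ref{lem:basic}. With $q=\nabla u$, identity~\eqref{eq:bochner} gives
\[
\tfrac12(L+2\alpha)|q|^2\ge q\cdot Mq+\alpha^{-1}q\cdot M\nabla V-C|q|\ge-\frac{\nabla V\cdot M\nabla V}{4\alpha^2}-C|q|\ge-Cr^2.
\]
Moreover $(L+2\alpha)(r^2\ln r)\le-\alpha r^2+C\ln r$. Lemma~\ref{lem:comparison} gives $|q|^2\le Cr^2\ln r$.

\medskip\noindent\emph{Case $\kappa>\alpha$.}
Let $p=\kappa/\alpha>1$. We split the source at a radius $R\ge R_0+1$, to be chosen at the end. No constant below depends on $R$.

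Fix a smooth function $\chi$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Fix also a smooth $\zeta$ supported in the unit ball with $\int\zeta\rho=1$. Put
\[
f_2=\chi(r/R)f-\zeta\int\chi(r/R)f\rho,\qquad f_1=f-f_2,\qquad h_i=L^{-1}f_i.
\]
The function $f_1$ is supported in $\{r\le2R\}$, so Lemma~\ref{lem:bernstein} gives $|\nabla h_1|\le CR^2$ everywhere.

Let $w=(R^{2-2p}+|\nabla h_2|^2)^{1/2}$. By \eqref{eq:E1} and the Gaussian decay of $\rho$, we have $w\le CR^{1-p}$ on $\{r=R_0\}$. Since $|\nabla w|\le|\nabla^2h_2|$, identity~\eqref{eq:bochner} gives
\[
(L+\kappa)w\ge-|\nabla f_2|\ge-Cr\one_{r\ge R}.
\]
As a barrier we take
\[
\Gamma(r)=r^p\phi(r),\qquad\phi(r)=R^{1-p}(3-1/r)-(R+r)^{1-p}.
\]
For $r\ge1$ we have $R^{1-p}\le\phi\le3R^{1-p}$, $0<r\phi'\le pR^{1-p}$ and $\phi''<0$. Hence $\Gamma'>0$, and both $\Gamma'/r$ and $\Gamma''$ are at most $CR^{1-p}r^{p-2}$. Using $\alpha r\Gamma'=\kappa\Gamma+\alpha r^{p+1}\phi'$, we obtain
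\[
(L+\kappa)\Gamma\le CR^{1-p}r^{p-2}-\alpha R^{1-p}r^{p-1}-\alpha(p-1)\frac{r^{p+1}}{(R+r)^p}\le-c\,r\one_{r\ge R}.
\]
Lemma~\ref{lem:comparison} gives $w\le C\Gamma$. Therefore
\[
|\nabla h|\le C\big(R^2+R^{1-p}r^p\big).
\]
For large $r$, the choice $R=r^{p/(p+1)}$ gives the exponent $2p/(p+1)=2\kappa/(\kappa+\alpha)$.
\end{proof}

\section{Optimality of the Bounds}\label{sec:lower}

\subsection{Motivations and Strategy}

This subsection is informal and is not used in the proofs.

Up to a constant, $-h(x)$ is the expected integral of $f$ along the diffusion started at $x$. A large gradient appears when two nearby starting points lead to very different integrals. Place them at distance of order one, on opposite sides of a ridge of curvature $-\kappa$. Their separation grows like $e^{\kappa t}$, while their distance to the origin decays like $|x|e^{-\alpha t}$. These quantities meet at the scale $R=|x|^{\kappa/(\kappa+\alpha)}$. If the two trajectories then fall into valleys whose depths differ by a multiple of $R^2$, the values of $h$ differ by the same order. A ridge of curvature $-|x|^{2s}$ separates points at distance $|x|^{-s}$ almost immediately, which gives the rate $|x|^{2+s}$.

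When $\kappa=\alpha$, this yields only linear growth. However, the product of the separation and the radius is then conserved, so small contributions from many scales can add up. We obtain them by winding the ridge into a slow logarithmic spiral. A pitch of $1/N$ contributes $1/N$ per unit time and perturbs the rates only by $1/N^2$. The contributions accumulate for a time $N^2\asymp\ln|x|$, and their total is $N$.

\subsection{Main Result}

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $\alpha>0$. Consider one of the cases of Theorem~\ref{thm:upper}, with any given $s\in(0,1]$ in case \textup{(ii)} and any given $\kappa\ge0$ in case \textup{(iii)}. There exists $U\in C^\infty(\R^d)$ satisfying the assumptions of that case, with $x\cdot\nabla U\ge\alpha|x|^2$ on all of $\R^d$, such that
\[
\limsup_{|x|\to\infty}\frac{|\nabla h_\beta(x)|}{\Psi(|x|)}>0\qquad\text{for all }\beta>0,\ m>1,\ \eta\in\{0,1\}.
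\]
\end{theorem}

The pairs $(\alpha U,\beta)$ and $(U,\alpha\beta)$ define the same $h$, so we may take $\alpha=1$. Case (i) follows from case (ii) with $s=1$. From now on, constants may depend on $\beta$, $m$ and $\eta$, except those used to define $U$.

Let $L_0=\beta^{-1}\Delta-\nabla U\cdot\nabla$. Then $L_0h=f-(1-a)\nabla U\cdot\nabla h$, so Lemma~\ref{lem:basic} and Theorem~\ref{thm:upper}(i) give
\begin{equation}\label{eq:L0}
L_0h=U+O(1)\qquad\text{on }\R^d.
\end{equation}
This identity treats the swarm and Gibbs curves together. In the examples $U$ is smooth, and hence so is $h$. We write $x=(x_1,x_2,x')$.

\subsection{Straight Ridges}\label{sec:ridge}

We treat two cases at once. Fix a smooth, odd, nondecreasing function $\Theta$ with $\Theta(y)\ge y$ on $[0,1]$ and $\Theta=1$ on $[1,\infty)$. For a large parameter $R$, set
\[
\begin{array}{llll}
\text{(A)}&\kappa>1,\ s=0:&\mu_R(z)=\kappa z,&T_R=\kappa^{-1}\ln R,\\[2pt]
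\text{(B)}&0<s\le1:&\mu_R(z)=\Theta(R^{2s}z),&T_R=0.
\end{array}
\]

\paragraph{The cross-section.}
Let $\omega_0:\R\to[0,1]$ be smooth, equal to $1$ on $[-2,1]$ and to $0$ outside $(-3,2)$, with $z\omega_0'(z)\le0$. Let $b\in(0,1/3)$ be a small constant, fixed below, and put $\omega(z)=\omega_0(z/b)$. Define
\[
\varphi_R(z)=-\int_0^z\omega(y)\big(y+\mu_R(y)\big)\dd y,\qquad P_R(z)=\frac{z^2}2+\varphi_R(z).
\]
Then $P_R'=(1-\omega)z-\omega\mu_R$. In particular $P_R'=-\mu_R$ on $[-2b,b]$. For large $R$, the restriction of $P_R'$ to $\{|z|\ge b/2\}$ does not depend on $R$.

Let $z_+\in(b,2b)$ be the smallest positive zero of $P_R'$, and let $z_-\in(-3b,-2b)$ be its largest negative zero. Since $P_R'\ge-\mu_R$ on $[0,\infty)$,
\[
P_R(z_+)>-\int_0^{2b}\mu_R=P_R(-2b)>P_R(z_-).
\]
Thus $\gamma:=P_R(z_+)-P_R(z_-)$ is positive. It does not depend on $R$, because $P_R$ is even on $[-b,b]$.

With constants independent of $b$ and $R$, we have $|\varphi_R'|\le C$ and $|\varphi_R|+|z\varphi_R'|\le Cb$. In case (A), we also have $|\varphi_R'|\le Cb$ and
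\[
\varphi_R''=-(1+\kappa)(\omega+z\omega')\ge-(1+\kappa).
\]

\paragraph{The potential.}
Take smooth cutoffs $\chi_R,\tilde\chi_R:\R\to[0,1]$. The first equals $1$ on $[1,2R]$ and is supported in $[1/2,4R]$. The second equals $1$ on $[1/2,4R]$ and is supported in $[1/4,8R]$. Both can be chosen with $|y\chi'(y)|+|y^2\chi''(y)|$ bounded by an absolute constant. Put
\[
F_R(y,z)=A\int_0^y\frac{\tilde\chi_R(u)}u\dd u+\chi_R(y)\varphi_R(z).
\]
Taking $A=C_2b$, with $C_2$ large and independent of $b$ and $R$, ensures that $y\partial_yF_R+z\partial_zF_R\ge0$.

Now fix $b$ so small that $A\le1$ and that, in case (A), $\nabla^2F_R\ge-(1+\kappa)I$. This is possible for the following reason. Since $|\partial_y^2F_R|\le Cb$, the diagonal entries of $\nabla^2F_R+(1+\kappa)I$ are at least $1$ and $1-\chi_R$ for small $b$. Since $1-\chi_R\ge0$, we have $(\chi_R')^2\le2\|\chi_R''\|_\infty(1-\chi_R)$. So the square of the off-diagonal entry $\chi_R'\varphi_R'$ is at most $Cb^2(1-\chi_R)$.

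With $R_1$ large and $R_{n+1}=100R_n^2$, define
\begin{equation}\label{eq:Uridge}
U(x)=\frac{|x|^2}2+\sum_{n\ge1}R_n^2\,F_{R_n}\Big(\frac{x_1}{R_n},\frac{x_2}{R_n}\Big).
\end{equation}
The sum is locally finite. The gradient of its $n$th term is supported in the slab $\{R_n/4\le x_1\le8R_n^2\}$, and these slabs are disjoint. This gradient is $O(R_n)$, and the Hessian of the term is $O(R_n^{2s})$. Hence
\[
x\cdot\nabla U\ge|x|^2,\qquad|\nabla U|\le C(1+|x|),\qquad|\nabla^2U|\le C(1+|x|)^{2s}.
\]
Also $U\ge U(0)=0$, and $\nabla^2U\ge-\kappa I$ in case (A). So $U$ belongs to the required class.

For $R=R_n$, the variables separate on $\{R\le x_1\le2R^2\}$:
\begin{equation}\label{eq:separate}
U(x)=\frac{x_1^2}2+AR^2\ln x_1+R^2P_R(x_2/R)+\frac{|x'|^2}2+\text{constant}.
\end{equation}
The next lemma describes the motion across the ridge.

\begin{lemma}\label{lem:1d}
Fix $\beta>0$ and put $\varsigma=R^{-1}\sqrt{2/\beta}$. There are constants $M,C$ with the following property. Let $Z^\pm$ solve
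\[
\mathrm dZ=-P_R'(Z)\dd t+\varsigma\dd B,\qquad Z_0^\pm=\pm z_0,\qquad z_0=M^2R^{-1-s},
\]
and let $J_R(t)=\E P_R(Z_t^+)-\E P_R(Z_t^-)$. Then $\E(Z_t^\pm)^4+|J_R(t)|\le C$ for all $t\ge0$ and all large $R$. Moreover, for every fixed $t_2>0$,
\[
\liminf_{R\to\infty}\int_0^{T_R+t_2}J_R(t)\dd t\ge\frac\gamma2t_2-C.
\]
\end{lemma}

\begin{proof}
We have $zP_R'(z)\ge z^2-C$ and $|P_R(z)|\le C(1+z^2)$. It\^o's formula bounds $\E(Z_t^\pm)^4$ uniformly in $t$, and hence also $\E P_R(Z_t^\pm)^2$ and $J_R(t)$. These bounds do not depend on $M$ once $R$ is so large that $z_0\le1$ and $\varsigma\le1$.

\medskip\noindent\emph{Step 1: leaving the ridge.}
Let $\tau_\pm$ be the hitting time of $\pm b$ by $Z^\pm$. We claim that for each $\delta>0$ there are $M$ and $t_0$ such that, for large $R$,
\begin{equation}\label{eq:escape}
\mathbb P\big(|\tau_\pm-T_R|\le t_0\big)\ge1-\delta.
\end{equation}
The argument uses only the drift on $[-b,b]$, which is odd, so we consider $Z^+$.

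In case (A), until it leaves $(-b,b)$, the process equals $e^{\kappa t}(z_0+\varsigma\int_0^te^{-\kappa u}\dd B_u)$. By Doob's inequality, the bracket stays in $[z_0/2,3z_0/2]$ except on an event of probability at most $4/(\beta\kappa M^4)$. Outside that event, the process exits at $b$, and
\[
\frac{2bR}{3M^2}\le e^{\kappa\tau_+}\le\frac{2bR}{M^2}.
\]
This gives~\eqref{eq:escape}.

In case (B), take $M\ge\max(2,2/\beta)$ and put $z_1=z_0/M$. On $[z_1,b]$ the drift is $\mu_R(z)\ge\min(R^{2s}z,1)$, so $z\mu_R(z)\ge MR^{-2}\ge\varsigma^2$. On this interval the generator $\mathcal G=\mu_R\partial_z+\frac12\varsigma^2\partial_z^2$ therefore satisfies
\[
\mathcal G(1/z)\le0,\qquad\mathcal Gz^s\ge\frac s2z^{s-1}\mu_R(z)\ge\frac s2\min\big(R^{2s}z^s,z^{s-1}\big)\ge\frac s2,
\]
where we used $R^{-2}\le z\le1$. By optional stopping, the exit time from $(z_1,b)$ has mean at most $2/s$, and the exit occurs at $z_1$ with probability at most $1/M$. Markov's inequality gives~\eqref{eq:escape}.

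\medskip\noindent\emph{Step 2: reaching the valleys.}
The solutions $\bar z_\pm$ of $\dot z=-P_R'(z)$ started at $\pm b$ do not depend on $R$, and they converge monotonically to $z_\pm$. Choose $t_1\ge t_0$ such that
\[
|P_R(\bar z_\pm(u))-P_R(z_\pm)|\le\delta\qquad\text{for }u\ge t_1-t_0.
\]
On $\{|z|\ge b/2\}$ the drift is Lipschitz and independent of $R$, and $\varsigma\to0$. By the strong Markov property and Gronwall's lemma, on the event in~\eqref{eq:escape}, $Z^\pm_{\tau_\pm+u}-\bar z_\pm(u)$ tends to zero in probability, uniformly for $u\in[0,t_2+t_0]$. Using Cauchy--Schwarz on the exceptional events, we get, for $t_2\ge t_1$,
\[
\limsup_{R\to\infty}\ \sup_{t_1\le t\le t_2}\E\big|P_R(Z^\pm_{T_R+t})-P_R(z_\pm)\big|\le\delta+C\sqrt\delta,
\]
with $C$ independent of $\delta$ and $t_2$. Fix $\delta$ so that the right side is at most $\gamma/5$. This fixes $M$, $t_0$ and $t_1$. For large $R$, we then have $J_R\ge\gamma/2$ on $[T_R+t_1,T_R+t_2]$.

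\medskip\noindent\emph{Step 3: the initial period.}
It remains to show that $\int_0^{T_R+t_1}|J_R|\le C$. Since $J_R$ is bounded, only the interval $[0,T_R]$ in case (A) needs an argument. In that case $|P_R(z)|\le Cz^2$ and $-zP_R'(z)\le\kappa z^2$. Hence
\[
|J_R(t)|\le C(z_0^2+\varsigma^2)e^{2\kappa t}\le CR^{-2}e^{2\kappa t},
\]
and the integral of the right side over $[0,T_R]$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} in case \textup{(ii)} and for $\kappa>\alpha$]
Let $U$ be given by~\eqref{eq:Uridge}. Fix $t_2$, let $R=R_n$ be large, and put $\bar T=T_R+t_2$. The positive function $\bar\xi$ defined by
\[
\bar\xi(t)^2=(4+A)R^2e^{2(\bar T-t)}-AR^2,\qquad0\le t\le\bar T,
\]
solves $\dot\xi=-\xi-AR^2/\xi$. It decreases from $\xi_0:=\bar\xi(0)\asymp Re^{\bar T}$ to $2R$. For large $R$ we have $\xi_0\le R^2$; in case (A) this uses $\kappa>1$.

Let $\xi$ solve $\mathrm d\xi=-(\xi+AR^2/\xi)\dd t+\sqrt{2/\beta}\dd B^1$, started at $\xi_0$. Let $\tau$ be the minimum of $\bar T$ and its exit time from $(R,2\xi_0)$. The drift is nonincreasing on $[R,\infty)$ because $A\le1$. It\^o's formula therefore gives
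\[
\E\big(\xi_\tau-\bar\xi(\tau)\big)^2\le2\bar T/\beta.
\]
On $\{\tau<\bar T\}$ we have $|\xi_\tau-\bar\xi(\tau)|\ge\xi_\tau/2\ge R/2$. Hence
\begin{equation}\label{eq:tau}
\mathbb P(\tau<\bar T)\le C\bar T/R^2,\qquad\E\xi_\tau^2\le C(R^2+\bar T).
\end{equation}

Take $Z^\pm$ from Lemma~\ref{lem:1d}, and let $X'$ solve $\mathrm dX'=-X'\dd t+\sqrt{2/\beta}\dd B'$, started at $0$. Use independent Brownian motions for different coordinates. By~\eqref{eq:separate}, up to time $\tau$ the processes $X^\pm=(\xi,RZ^\pm,X')$ are diffusions with generator $L_0$. They start at $x^\pm=(\xi_0,\pm Rz_0,0)$, and
\[
U(X_t^+)-U(X_t^-)=R^2\big(P_R(Z_t^+)-P_R(Z_t^-)\big).
\]
Apply It\^o's formula to $h(X^\pm)$. The stochastic integrals are martingales, since $\nabla h$ has polynomial growth. The time $\tau$ is independent of $Z^\pm$ and $X'$. So \eqref{eq:L0} gives
\[
h(x^-)-h(x^+)=\E\big[h(X_\tau^-)-h(X_\tau^+)\big]+R^2\int_0^{\bar T}J_R(t)\,\mathbb P(\tau>t)\dd t+O(\bar T).
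\]
By \eqref{eq:hquad}, \eqref{eq:tau} and the same independence, the first term is at most $C(R^2+\bar T)$ in absolute value. Since $\bar T=O(\ln R)$, Lemma~\ref{lem:1d} and \eqref{eq:tau} yield
\[
\liminf_{n\to\infty}R_n^{-2}\big(h(x^-)-h(x^+)\big)\ge\frac\gamma2t_2-C,
\]
with $C$ independent of $t_2$. Fix $t_2$ so that the right side exceeds $1$.

Since $|x^+-x^-|=2M^2R^{-s}$, the segment between these points contains a point $x$ with
\[
|\nabla h(x)|\ge cR^{2+s},\qquad|x|\asymp Re^{T_R}.
\]
In case (A), $|x|\asymp R^{(\kappa+1)/\kappa}$, so $|\nabla h(x)|\ge c|x|^{2\kappa/(\kappa+1)}$. In case (B), $|x|\asymp R$, so $|\nabla h(x)|\ge c|x|^{2+s}$.
\end{proof}

\subsection{Spiral Ridges}

It remains to treat $\kappa\le\alpha=1$. In this range the noise is negligible, and we can work with the gradient flow.

\begin{lemma}\label{lem:mollify}
Let $U$ be as in Theorem~\ref{thm:upper}\textup{(iii)}, with $\kappa\le\alpha$. Let $\tilde h=h*\vartheta$, where $\vartheta$ is a smooth probability density supported in the unit ball. Then, as $r\to\infty$,
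\[
-\nabla U\cdot\nabla\tilde h=U+O(r^{3/2}).
\]
\end{lemma}

\begin{proof}
Theorem~\ref{thm:upper} gives $\nabla h=O(r^{3/2})$. Hence $\Delta\tilde h=\sum_i\partial_ih*\partial_i\vartheta=O(r^{3/2})$. Since $\nabla U$ is Lipschitz, $(\nabla U\cdot\nabla h)*\vartheta=\nabla U\cdot\nabla\tilde h+O(r^{3/2})$. Finally $U*\vartheta=U+O(r)$. Convolve \eqref{eq:L0} with $\vartheta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} for $\kappa\le\alpha$]
For $\kappa<1$, take $U=|x|^2/2$. Lemma~\ref{lem:mollify} gives $|\nabla\tilde h|\ge r/3$ for large $r$. This suffices, because $\nabla\tilde h$ is an average of $\nabla h$ over a unit ball. Now let $\kappa=1$.

\medskip\noindent\emph{Step 1: the potential.}
Fix a smooth $2\pi$-periodic function $G$ with
\[
G(\xi)=\xi-\xi^2\ \text{ for }|\xi|\le\tfrac12,\qquad G''\ge-2\ \text{ on }\R.
\]
For instance, take $G(0)=0$ and $G'(\xi)=-2H(\xi-\frac12)$, where $H$ is a mollified triangular wave: odd, $2\pi$-periodic, equal to the identity on $[-1,1]$, and with $H'\le1$.

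Write $(x_1,x_2)=e^y(\cos\theta,\sin\theta)$. For a large integer $N$, put $\varepsilon=N^{-2}$. Let $\chi_N:\R\to[0,1]$ equal $1$ on $[4N^2,7N^2]$ and vanish at distance $1$ or more from this interval. Let $\tilde\chi_N:\R\to[0,1]$ equal $1$ within distance $1$ of the interval and vanish at distance $2$ or more. Choose both smooth, with $C^2$ norms bounded independently of $N$. Define
\[
W_N=\varepsilon e^{2y}\chi_N(y)\,G(N\theta-y)+2A\varepsilon\int_{-\infty}^ye^{2u}\tilde\chi_N(u)\dd u.
\]

In the orthonormal polar frame, the Hessian of a function $e^{2y}F(y,\theta)$ is
\[
\begin{pmatrix}2F+3F_y+F_{yy}&F_\theta+F_{y\theta}\\F_\theta+F_{y\theta}&2F+F_y+F_{\theta\theta}\end{pmatrix}.
\]
For the first term of $W_N$, there is thus a constant $C_1$, independent of $A$ and $N$, with the following properties. The radial entry and $2F+F_y$ are at most $C_1\varepsilon$ in absolute value. The mixed entry is at most $C_1\sqrt\varepsilon$ in absolute value. The angular entry is at least $-2-C_1\varepsilon$. The second term of $W_N$ has the diagonal Hessian $2A\varepsilon\operatorname{diag}(\tilde\chi_N+\tilde\chi_N',\tilde\chi_N)$.

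Choose $2A=C_1+C_1^2$. Then $x\cdot\nabla W_N\ge0$. For large $N$, the radial entry of $\nabla^2W_N+2I$ is at least $1$. On the support of $\chi_N$, its angular entry is at least $C_1^2\varepsilon$, which bounds the square of the mixed entry. Elsewhere the matrix is diagonal with positive entries. Hence $\nabla^2W_N\ge-2I$.

With $N_0$ a large integer and $N_n=2^nN_0$, set
\[
U=\frac{|x|^2}2+\sum_{n\ge0}W_{N_n}.
\]
The sum is locally finite, and the gradients of its terms have disjoint supports. So $U$ is smooth and nonnegative, its Hessian is bounded, $\nabla^2U\ge-I$, and $x\cdot\nabla U\ge|x|^2$.

\medskip\noindent\emph{Step 2: two trajectories.}
Fix a large $N=N_n$, and put $\xi=N\theta-y$. The plane $x'=0$ is invariant under the flow $\dot x=-\nabla U(x)$. On its annulus $4N^2\le y\le7N^2$,
\[
U=e^{2y}\big(\tfrac12+\varepsilon A+\varepsilon G(\xi)\big)+c_N
\]
for a constant $c_N$. The flow reads
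\[
\dot y=-\nu(\xi),\qquad\dot\xi=\nu(\xi)-G'(\xi),\qquad\text{where }\nu=1+\varepsilon(2A+2G-G').
\]
For $|\xi|\le\frac12$, the function $\nu-G'$ equals $2\xi+O(\varepsilon)$ and has derivative $2+O(\varepsilon)$. It therefore has a zero $\xi_*=O(\varepsilon)$.

Let $\delta=e^{-5N^2/2}$ and $\varrho=e^{6N^2}$. Consider the trajectories $x^1,x^2$ started at $y=6N^2$ with $\xi=\xi_*$ and $\xi=\xi_*+\delta$, respectively. Write $(y_i,\xi_i)$ for their coordinates. Then $\xi_1\equiv\xi_*$, and we set $z=\xi_2-\xi_*$.

As long as both trajectories stay in the annulus and $|\xi_2|\le\frac12$,
\[
\dot z=(2+O(\varepsilon))z,\qquad\dot y_i=-1+O(\varepsilon),\qquad|\dot y_2-\dot y_1|\le C\varepsilon z.
\]
Because $\varepsilon N^2=1$, it follows that, for $t\le N^2$,
\begin{equation}\label{eq:traj}
z\asymp\delta e^{2t},\qquad e^{y_i}\asymp\varrho e^{-t},\qquad|y_2-y_1|\le C\varepsilon z.
\end{equation}
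These bounds give $z\le Ce^{-N^2/2}$ and $5N^2-C\le y_i\le6N^2$. So the conditions above persist, and \eqref{eq:traj} holds on all of $[0,N^2]$. The polar angles of the two trajectories differ by $(z+y_2-y_1)/N$. Hence
\begin{equation}\label{eq:dist}
|x^1(t)|\,|x^1(t)-x^2(t)|\le C\varrho^2\delta/N,\qquad0\le t\le N^2.
\end{equation}

\medskip\noindent\emph{Step 3: accumulation.}
Let $k=\tilde h+|x|^2/4$ and $S=U-\frac12x\cdot\nabla U$. By Lemma~\ref{lem:mollify},
\[
\frac{\mathrm d}{\mathrm dt}k(x^i)=S(x^i)+O\big(|x^i|^{3/2}\big).
\]
In the region under consideration, $S=\frac12\varepsilon e^{2y}G'(\xi)+c_N=\varepsilon e^{2y}(\frac12-\xi)+c_N$. By~\eqref{eq:traj},
\[
S(x^1)-S(x^2)=\varepsilon e^{2y_2}z+\varepsilon\big(\tfrac12-\xi_*\big)\big(e^{2y_1}-e^{2y_2}\big)=\varepsilon e^{2y_2}z\,\big(1+O(\varepsilon)\big)\ge c\,\varepsilon\varrho^2\delta.
\]
Integrating over $[0,N^2]$, and using $\varrho^{3/2}=e^{-N^2/2}\varrho^2\delta$, we obtain for large $N$
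\[
\Big[k(x^1(t))-k(x^2(t))\Big]_{t=0}^{t=N^2}\ge c\varrho^2\delta-C\varrho^{3/2}\ge\tfrac c2\varrho^2\delta.
\]
At one of the two endpoints, therefore, $|k(x^1)-k(x^2)|\ge c\varrho^2\delta/4$. By~\eqref{eq:dist}, the corresponding segment contains a point $x$ with $|\nabla k(x)|\ge cN|x|$ and $\ln|x|\asymp N^2$. For large $N$ this gives
\[
|\nabla\tilde h(x)|\ge c\,|x|\sqrt{\ln|x|}.
\]
The same bound holds for $|\nabla h|$ at some point within distance $1$ of $x$.
\end{proof}

\section{Well-posedness without the Growth Assumption}\label{sec:wp}

The superlinear examples of Section~\ref{sec:lower} satisfy the hypotheses of~\cite[Theorem~4.1]{Aubert}, but fall outside \cite[Proposition~5.1]{Aubert} for every nonconstant schedule. The controlled process is nevertheless well defined. It suffices to replace the uniqueness theorem for Fokker--Planck equations used there by pathwise uniqueness, which is a local property.

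\begin{theorem}\label{thm:wp}
Let $U\in C^1(\R^d)$ be nonnegative and satisfy~\eqref{eq:H}, and let $\beta:[0,T]\to(0,\infty)$ be $C^1$. The minimal field $v_t(x)$ is jointly continuous. For $X_0\sim\rho_0$ independent of $B$, equation~\eqref{eq:sde} has a pathwise unique strong solution on $[0,T]$, and $X_t\sim\rho_t$ for every $t$.
\end{theorem}

\begin{proof}
Let $\beta_n\to\beta>0$. By \eqref{eq:hquad} and~\eqref{eq:E2}, the functions $h_{\beta_n}$ are precompact in $C^1_{\rm loc}$, and they and their gradients obey uniform polynomial bounds. Every limit point lies in $H^1(\rho_\beta)$, has mean zero and solves $Lh=f$. It is therefore $h_\beta$. By~\eqref{eq:v}, $v$ is jointly continuous.

The coefficient $\sigma$ is continuous and bounded between two positive constants. It is Lipschitz in $x$, because $\nabla\rho^{m-1}=-\beta(m-1)\rho^{m-1}\nabla V$ is bounded. Theorem~\ref{thm:pathwise} gives pathwise uniqueness.

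Differentiating \eqref{eq:rho} in $x$ gives $\frac12\nabla(\sigma^2\rho_t)=-\rho_t\nabla U$. Together with~\eqref{eq:ce}, this shows that $(\rho_t)$ solves the Fokker--Planck equation of~\eqref{eq:sde}. The drift grows at most cubically and $\rho_t$ has Gaussian tails. Theorem~\ref{thm:superposition} therefore provides a weak solution with marginals $\rho_t$. The Yamada--Watanabe theorem concludes the proof.
\end{proof}

One can also restore \eqref{eq:LG} by giving up minimality. This explains the restriction $d\ge2$ in Theorem~\ref{thm:lower}.

\begin{proposition}\label{prop:nonminimal}
Under the assumptions of Theorem~\ref{thm:wp}, equation~\eqref{eq:ce} has a solution that satisfies~\eqref{eq:LG}. If $d=1$, this solution is the minimal field.
\end{proposition}

\begin{proof}
For $|z|\le1$, put
\[
j_z(x)=-(x-z)\int_1^\infty(\rho f)\big(z+u(x-z)\big)\,u^{d-1}\dd u.
\]
For $\phi\in C_c^\infty$, a change of variables gives
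\[
\int j_z\cdot\nabla\phi=-\int\big(\phi-\phi(z)\big)\rho f=-\int\phi\,\rho f.
\]
So the average $j$ of $j_z$ over the unit ball satisfies $\nabla\cdot j=\rho f$. Since $|j_z(x)|\le C|x-z|^{1-d}$, the field $j$ is locally bounded.

Let $r$ be large, $u\ge1$ and $y=z+u(x-z)$. By Lemma~\ref{lem:basic},
\[
\partial_uV(y)=u^{-1}(y-z)\cdot\nabla V(y)\ge cr^2.
\]
Hence $\rho(y)\le\rho(x)e^{-c(u-1)r^2}$, while $|f(y)|\le Cu^2r^2$. It follows that
\[
|j(x)|\le C\rho(x)\,r^3\int_1^\infty u^{d+1}e^{-c(u-1)r^2}\dd u\le Cr\rho(x).
\]
The field $\beta'(t)j/\rho$ thus solves \eqref{eq:ce} and satisfies~\eqref{eq:LG}.

If $d=1$, two solutions differ at each time by a multiple of $1/\rho$. This function is not in $L^2(\rho)$, so there is only one solution of finite norm.
\end{proof}

\section{A Consequence for the Discretized Process}\label{sec:euler}

Linear growth does matter after discretization. Consider the first Euler--Maruyama step for~\eqref{eq:sde}, taken with the exact minimal field and an exact initial sample:
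\[
\widehat X=X_0+\Delta t\,(v_0-\nabla U)(X_0)+\sqrt{\Delta t}\,\sigma(0,X_0)\,\xi,
\]
where $X_0\sim\rho_0$ and $\xi\sim\mathcal N(0,I)$ are independent.

\begin{proposition}\label{prop:euler}
Under the assumptions of Theorem~\ref{thm:wp}, let $0<\Delta t\le T$. Then $\E e^{\varepsilon|\widehat X|^2}<\infty$ for some $\varepsilon>0$ if and only if $v_0$ has at most linear growth. Otherwise, the density of $\widehat X$ with respect to $\rho_{\Delta t}$ belongs to no space $L^q(\rho_{\Delta t})$ with $q>1$.
\end{proposition}

\begin{proof}
If $v_0$ has linear growth, then $|\widehat X|\le C(1+|X_0|+|\xi|)$, and Lemma~\ref{lem:basic} gives the integrability.

Otherwise, there are points $x_n$ with $|x_n|\to\infty$ and $K_n:=|v_0(x_n)|/|x_n|\to\infty$. By \eqref{eq:E2} with $j=2$, we have $|v_0-v_0(x_n)|\le C$ on the ball $D_n=B(x_n,|x_n|^{-7})$. For large $n$, the event $\{X_0\in D_n,\ |\xi|\le1\}$ has probability at least $e^{-C|x_n|^2}$. On this event, $|\widehat X|\ge\frac12\Delta t\,K_n|x_n|$. Hence, for every $\varepsilon>0$,
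\[
\E e^{\varepsilon|\widehat X|^2}\ge\exp\Big(\big(\tfrac14\varepsilon(\Delta t)^2K_n^2-C\big)|x_n|^2\Big)\longrightarrow\infty.
\]
If the relative density were in $L^q(\rho_{\Delta t})$ for some $q>1$, H\"older's inequality and the Gaussian tails of $\rho_{\Delta t}$ would make this expectation finite for small $\varepsilon$.
\end{proof}

In particular, let $d\ge2$, $\kappa\ge\alpha$ and $\beta'(0)\ne0$. For the bounded-Hessian potentials of Theorem~\ref{thm:lower}, the $\chi^2$ divergence of the first iterate from the annealing curve is infinite, however small the time step.

\begin{thebibliography}{99}
\small

\bibitem{Aubert} L.~Aubert. Controlled swarm gradient dynamics. arXiv:2603.12039, 2026.

\bibitem{Bog} M.~E. Bogovskii. Solution of the first boundary value problem for the equation of continuity of an incompressible medium. \emph{Soviet Math. Dokl.} 20, 1979.

\bibitem{BMV} J.~Bolte, L.~Miclo and S.~Villeneuve. Swarm gradient dynamics for global optimization: the density case. arXiv:2204.01306, 2022.

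\bibitem{CL} H.~Chen and S.~Liu. Transport along local annealing paths: Wasserstein geometry and multimodal sampling. arXiv:2611.05605, 2026.

\bibitem{Eberle} A.~Eberle. Reflection couplings and contraction rates for diffusions. \emph{Probab. Theory Related Fields} 166, 2016.

\bibitem{EGZ} A.~Eberle, A.~Guillin and R.~Zimmer. Quantitative Harris type theorems for diffusions and McKean--Vlasov processes. \emph{Trans. Amer. Math. Soc.} 371, 2019. Numbering as in arXiv:1606.06012.

\bibitem{EMS} M.~A. Erdogdu, L.~Mackey and O.~Shamir. Global non-convex optimization with discretized diffusions. \emph{NeurIPS}, 2018. arXiv:1810.12361.

\bibitem{GT} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.

\bibitem{GDVM} J.~Gorham, A.~B. Duncan, S.~J. Vollmer and L.~Mackey. Measuring sample quality with diffusions. \emph{Ann. Appl. Probab.} 29, 2019.

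\bibitem{HM} Y.-J. Huang and Z.~Malik. Mean-field Langevin diffusions with density-dependent temperature. arXiv:2507.20958, 2025.

\bibitem{HJK} M.~Hutzenthaler, A.~Jentzen and P.~E. Kloeden. Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. \emph{Proc. R. Soc. A} 467, 2011.

\bibitem{MF} B.~M\'at\'e and F.~Fleuret. Learning interpolations between Boltzmann densities. \emph{Trans. Mach. Learn. Res.}, 2023.

\bibitem{MRSS} V.~Molin, A.~Ringh, M.~Schauer and A.~Sharma. Controlled stochastic processes for simulated annealing. arXiv:2504.08506, 2025.

\bibitem{PV} E.~Pardoux and A.~Yu. Veretennikov. On the Poisson equation and diffusion approximation~I. \emph{Ann. Probab.} 29, 2001.

\bibitem{Trevisan} D.~Trevisan. Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. \emph{Electron. J. Probab.} 21, 2016.

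\bibitem{Ver} A.~Yu. Veretennikov. On strong solutions and explicit formulas for solutions of stochastic integral equations. \emph{Math. USSR-Sb.} 39, 1981.

\bibitem{Zhang} X.~Zhang. Stochastic homeomorphism flows of SDEs with singular drifts and Sobolev diffusion coefficients. \emph{Electron. J. Probab.} 16, 2011.

\end{thebibliography}

\end{document}
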